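\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\bb}{\bar\beta_t}
\newcommand{\Dm}{\Delta_{\min}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}

\title{Minimax-optimal Best-of-three-worlds Regret for Linear Bandits\\ with Follow-the-regularized-leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

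\begin{abstract}
A best-of-three-worlds algorithm should lose nothing by not knowing whether its losses are stochastic, corrupted or adversarial. For linear bandits on general arm sets, the known guarantees fall short of this goal. Their worst-case order is at least $d\sqrt{T\ln T}$ even for stochastic losses, where specialized algorithms achieve $d\sqrt T$. We close this gap. We prove that follow-the-regularized-leader (FTRL) with negative entropy, once it keeps a separate learning rate for every level of the entropy, has regret
\[
O\Big(d\sqrt{T\ln\big(e+C/(d\sqrt T)\big)}\Big)
\]
on every compact arm set in $\R^d$, without knowing the horizon $T$ or the corruption level $C$. We give a matching lower bound for all $d\ge2$, $T\ge d^2$ and $0\le C\le T$. Hence one algorithm is minimax optimal, up to a universal constant, in the stochastic environment ($C=0$), in the adversarial environment ($C=T$), and at every corruption level in between. The same algorithm has logarithmic regret when the optimal arm is separated by a gap. We also determine how the minimax rate depends on the number of arms beyond $2^d$, and extend the upper bound to noise with only a finite variance.
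\end{abstract}

\section{Introduction}

In a linear bandit, a learner repeatedly picks an arm from a set $D\subset\R^d$ and sees only the loss of that arm, whose mean is linear in the arm. Its \emph{regret} compares its total loss over $T$ rounds with that of the best fixed arm. The loss vector may be constant (the stochastic environment), arbitrary (the adversarial environment), or constant up to a total perturbation $C$ (the corrupted environment). The appeal of the model is that the regret can be bounded through the dimension alone, however many arms there are. The minimax regret in the stochastic environment has order $d\sqrt T$ \citep{DHK08,Gopalan26}, and $O(d\sqrt{T\ln T})$ is achievable in the adversarial one \citep{BCK12}.

A learner rarely knows which environment it faces. Best-of-three-worlds (BoTW) algorithms are designed to do without this knowledge. For multi-armed bandits they fully succeed: a single follow-the-regularized-leader (FTRL) algorithm has the minimax order in every environment, and logarithmic regret on stochastic instances with a gap \citep{ZS21}. For linear bandits, \citet{Lee21} obtained BoTW guarantees through statistical tests, and \citet{Kong23}, \citet{IT23a,IT23b} and \citet{DWZ23} obtained them with FTRL. These results are optimal only up to factors that grow with $T$ or $|D|$. On a general arm set, none of them guarantees better than $d\sqrt{T\ln T}$ over stochastic instances, which is what a purely adversarial algorithm already provides. This leaves the following question.

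\medskip
\emph{What is the minimax regret of linear bandits at each corruption level, and can one FTRL algorithm attain all of these rates at once?}
\medskip

We answer both parts. The minimax regret has order $d\sqrt{T\ln(e+C/(d\sqrt T))}$, and one algorithm attains it for all $T$ and $C$. The algorithm uses the ingredients of \citet{Kong23}: negative entropy, G-optimal exploration and a least squares estimate. The new element is the learning rate. We replace the usual number $\beta_t$ by a function $\beta_t(\cdot)$ of the entropy level, which grows mainly at the levels that the algorithm visits. The regret is then controlled by the sum, over levels, of the square root of the time spent at each level. An adversary can spread this time over about $\ln(T/d^2)$ levels. We show that corruption $C$ can spread it over only about $\ln(e+C/(d\sqrt T))$ levels that matter. Table~\ref{table} compares the resulting bounds with earlier ones.

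\section{Related Works}

\begin{table}[htb]
\centering
\caption{Orders of regret bounds for linear bandits. The first three columns are worst-case bounds, where $*$ means that we list no gap-free rate beyond the adversarial one. The last column is for $C=0$ and minimum gap $\Dm$. There, $c^*$ is the constant of \citet{LS17}, and a term independent of $T$ is omitted from the bound that contains it.}\label{table}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
& Stochastic & Corrupted & Adversarial & Stochastic with a gap\\
\midrule
\citet{BCK12} & $*$ & $*$ & $d\sqrt{T\ln T}$ & \\
\citet{Gopalan26} & $d\sqrt T$ & & & \\
\citet{Kong23} & $*$ & $*$ & $\sqrt{dT\ln T\ln(|D|T)}$ & $d\ln T\ln(|D|T)/\Dm$\\
\citet{DWZ23,IT23b} & $*$ & $*$ & $d\sqrt{T\ln T}$ & $d^2\ln T/\Dm$\\
\citet{ZT26} & $*$ & $*$ & $\sqrt{dT\ln|D|}$ & $c^*\ln|D|\ln T$\\
\midrule
Theorem~\ref{thm:upper} & $d\sqrt T$ & $d\sqrt{T\ln(e+\frac{C}{d\sqrt T})}$ & $d\sqrt{T\ln(e+\frac{T}{d^2})}$ & $d^2\ln(e+\frac{T\Dm^2}{d^2})/\Dm$\\
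Theorem~\ref{thm:lower} (lower bound) & $d\sqrt T$ & $d\sqrt{T\ln(e+\frac{C}{d\sqrt T})}$ & $d\sqrt{T\ln(e+\frac{T}{d^2})}$ & \\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Linear bandits.}
In the stochastic environment, the lower bound $\Omega(d\sqrt T)$ \citep{DHK08,RT10} is matched up to logarithms by optimistic algorithms \citep{APS11}. The logarithms were removed for general arm sets only recently. \citet{Gopalan26} does so by randomized sampling, and credits Wang (2026) with an elimination algorithm of the same order. Both rely on a fixed loss vector. In the adversarial environment, \citet{DHK07} and \citet{AHR08} obtained regret of order $\sqrt T$ up to logarithms. \citet{BCK12} proved the bounds $O(\sqrt{dT\ln|D|})$ and $O(d\sqrt{T\ln T})$. The second is also attained by exponential weights over the convex hull of the arms \citep{HK16,HEK18}, which is our starting point. \citet{Ito24} gives tight rates for small arm sets. Corruptions that are nonlinear in the arm, or chosen after seeing it, lead to different rates \citep{Liu24,DG26} and are not studied here.

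\paragraph{Best-of-both-worlds algorithms.}
This line of work began with \citet{BS12}. Most FTRL results in it use a self-bounding argument, in which the regret bound is controlled by the regret itself \citep{ZS21}. \citet{Kong23} applied the argument to linear bandits, using the entropy-dependent learning rate of \citet{ITH22}. Their $\ln^2T$ dependence was improved to $\ln T$ by \citet{DWZ23}, \citet{IT23a,IT23b} and \citet{ITH24}. \citet{ZT26} recently obtained an FTRL bound in terms of the instance-optimal constant $c^*$. These works improve the regret on a fixed instance as $T$ grows. We ask for the optimal order uniformly over the instances of each environment.

\section{Preliminaries}

Let $D\subset\R^d$ be a compact arm set and let $\cK$ be its convex hull. In round $t$ the environment picks a mean loss function $f_t(x)=\inner{x,\theta_t}+c_t$ with $|f_t|\le1$ on $D$. It may use the past and its own randomness. Without seeing $f_t$, the learner draws $x_t\in D$ and observes a loss $\ell_t\in[-1,1]$ whose conditional mean is $f_t(x_t)$. The usual model has $c_t=0$; we allow an arbitrary offset because it costs nothing. We write $\E_t$ and $\mathbb P_t$ for conditioning on everything before the draw of $x_t$, including $f_t$. The regret is
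\[
R(T)=\max_{a\in D}\ \E\sum_{t=1}^T\big(f_t(x_t)-f_t(a)\big).
\]
One parameter describes all three environments.

\begin{definition}[Corruption level]\label{def:C}
An environment has corruption level at most $C$, with reference vector $\theta$, if $\theta\in\R^d$ is deterministic, $\max_{x,x'\in D}\inner{x-x',\theta}\le2$, and
\[
\E\sum_{t=1}^T\max_{x,x'\in D}\inner{x-x',\theta_t-\theta}\le 2C .
\]
\end{definition}

The budget $\sum_t\max_{x\in D}|\inner{x,\theta_t-\theta}|\le C$ of \citet{Lee21} and \citet{ZT26} implies this inequality. A stochastic environment has $C=0$. Every environment has level at most $T$ with $\theta=0$, so $C=T$ is the adversarial environment. Given $\theta$, fix $x^*\in\argmin_{x\in D}\inner{x,\theta}$. Let $\Delta(y)=\inner{y-x^*,\theta}\in[0,2]$ for $y\in\cK$, and let $\Dm=\inf_{x\in D\setminus\{x^*\}}\Delta(x)$.

For the upper bounds we assume that the interior $\cK^\circ$ is nonempty. Otherwise we pass to the affine hull of $D$, where the $f_t$ are still affine. This loses nothing because our bounds are nondecreasing in $d$. We write $\mu(p)$ and $\Sigma(p)$ for the mean and covariance of a distribution $p$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides universal constants only.

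\paragraph{Negative entropy on the convex hull.}
For $y\in\cK^\circ$, let $\phi(y)$ be the smallest relative entropy, with respect to the uniform distribution on $\cK$, of a distribution on $\cK$ with mean $y$. Up to an additive constant, $\phi$ is the entropic barrier of \citet{BE15}. It is smooth and nonnegative, vanishes at the centroid $y_0$ of $\cK$, and tends to infinity at the boundary. The minimizing distribution $q_y$ has density proportional to $\exp\inner{\nabla\phi(y),\cdot}$ on $\cK$, and $\nabla^2\phi(y)=\Sigma(q_y)^{-1}$.

The function $\phi$ is a self-concordant barrier \citep{BE15} with parameter $d$ \citep{Chewi21}. With $\norm h_y^2=h^\top\nabla^2\phi(y)h$, this gives the following two facts \citep{NN94}:
\begin{gather}
\nabla\phi(y)\nabla\phi(y)^\top\preceq d\,\nabla^2\phi(y),\label{eq:param}\\
\norm h_y\le\tfrac12\quad\Longrightarrow\quad y+h\in\cK^\circ\ \text{ and }\ \tfrac14\nabla^2\phi(y)\preceq\nabla^2\phi(y+h)\preceq4\nabla^2\phi(y).\label{eq:sc}
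\end{gather}
We call $u(y)=2+\phi(y)/d$ the \emph{level} of $y$. Shrinking $q_y$ by a factor $s$ toward a point of $\cK$ multiplies its density by $s^{-d}$. Hence
\begin{equation}\label{eq:scale}
u\big((1-s)a+sy\big)\le u(y)+\ln(1/s)\qquad\text{for all }a\in\cK,\ y\in\cK^\circ,\ s\in(0,1].
\end{equation}

\section{Algorithm}

Algorithm~\ref{alg} uses two fixed objects. The first is a measurable rule $\kappa(\cdot\mid y)$ that assigns to each $y\in\cK$ a distribution on $D$ with mean $y$. It exists by Carath\'eodory's theorem and measurable selection. The second is a G-optimal design $\pi$ for the lifted arms $\tilde x=(x,1)$. By \citet{KW60}, it satisfies $\tilde x^\top(\E_{a\sim\pi}\tilde a\tilde a^\top)^{-1}\tilde x\le d+1$ for all $x\in D$.

\begin{algorithm}[htb]
\caption{FTRL with level-wise learning rates}\label{alg}
\begin{algorithmic}[1]
\STATE Input: arm set $D$, rule $\kappa$, design $\pi$
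\FOR{$t=1,2,\dots$}
\STATE $y_t=\argmin_{y\in\cK^\circ}\big\{\sum_{s<t}\inner{\hat\theta_s,y}+\psi_t(y)\big\}$, with $\psi_t$ from Eq.~\eqref{eq:reg}\label{line:ftrl}
\STATE $u_t=u(y_t)$ and $\bb=\beta_t(u_t)$
\STATE Let $\bar p_t$ be the law of an arm drawn from $\kappa(\cdot\mid Y)$, where $Y\sim q_{y_t}$\label{line:spread}
\STATE $z_t=\min\{z:\Sigma(q_{y_t})\preceq z\,\Sigma(\bar p_t)\}$ and $\gamma_t=2^{16}dz_t/\bb^2$
\STATE Draw $x_t\sim p_t=\gamma_t\pi+(1-\gamma_t)\bar p_t$ and observe $\ell_t$
\STATE $\hat\theta_t=\Sigma(p_t)^{-1}\big(x_t-\mu(p_t)\big)\ell_t$\label{line:est}
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $A=2^9$, the regularizer and the (inverse) learning rate at level $v\in\R$ are
\begin{equation}\label{eq:reg}
\psi_t(y)=d\int_0^{u(y)}\beta_t(v)\,\mathrm dv,\qquad
\beta_t(v)=A\Big(d+\sum_{s<t}z_s\sech(v-u_s)\Big)^{1/2}.
\end{equation}
The sum is a smoothed and weighted count of the earlier rounds spent near level $v$. If $\beta_t(\cdot)$ were constant, $\psi_t$ would be the usual entropy regularizer. We show in Lemma~\ref{lem:round} that $\psi_t$ is strictly convex. It also diverges at the boundary, so Line~\ref{line:ftrl} has a unique solution. Its optimality condition says that $q_{y_t}$ is the exponential weights density proportional to $\exp(-\sum_{s<t}\inner{\hat\theta_s,\cdot}/\bb)$. Thus the temperature of this density is determined by its own entropy.

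Line~\ref{line:spread} moves the density onto the arms without changing its mean. This can only increase the covariance, so $z_t\in(0,1]$. Since $\bb^2\ge2^{18}d$, we have $\gamma_t\le1/4$.

\subsection{Theoretical Results}

Our main result covers all three environments.

\begin{theorem}\label{thm:upper}
For every $T$ and every environment with corruption level at most $C$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:minimax}
R(T)=O\bigg(d\sqrt{T\ln\Big(e+\frac{C}{d\sqrt T}\Big)}\bigg).
\end{equation}
In particular, its regret is $O(d\sqrt T)$ in the stochastic environment and $O(d\sqrt{T\ln(e+T/d^2)})$ in the adversarial environment. If $\Dm>0$, then also
\begin{equation}\label{eq:gap}
R(T)=O\bigg(\frac{d^2\Lambda_\Delta}{\Dm}+\sqrt{\frac{Cd^2\Lambda_\Delta}{\Dm}}\bigg),\qquad\text{where }\Lambda_\Delta=\ln\Big(e+\frac{T\Dm^2}{d^2}\Big).
\end{equation}
\end{theorem}

Eq.~\eqref{eq:minimax} cannot be improved at any corruption level, even by an algorithm that knows $C$. To include the number of arms in this statement, let
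\[
\mathfrak R(d,K,T,C)=\min\bigg\{\sqrt{dT\ln K},\ d\sqrt{T\ln\Big(e+\frac{C}{d\sqrt T}\Big)}\bigg\}.
\]

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $T\ge d^2$, $K\ge2^d$ and $0\le C\le T$. There is a set $D$ of at most $K$ unit vectors in $\R^d$ on which every algorithm has $R(T)=\Omega(\mathfrak R(d,K,T,C))$ in some environment with corruption level at most $C$. This holds even if the algorithm may play any point of the unit ball. The environment has $c_t=0$, deterministic $\theta_t$ with $\norm{\theta_t}_2\le1/2$, and i.i.d.\ additive noise in $[-1/2,1/2]$.
\end{theorem}

Taking $K$ large shows that Algorithm~\ref{alg} is optimal on the unit ball for all $C$ at once. The noise $\xi_t$ in Theorem~\ref{thm:lower} can be absorbed into one more coordinate, by using the arms $(x,1)/\sqrt2$ and the loss vectors $\sqrt2(\theta_t,\xi_t)$. So for $d\ge3$ the lower bound also holds in the noiseless adversarial model of \citet{Kong23}.

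\begin{corollary}\label{cor:K}
Let $T\ge d^2$, $K\ge2^d$ and $|D|\le K$. There is an algorithm, depending only on $D$, $K$ and $T$, that satisfies Eq.~\eqref{eq:gap} and has regret $O(\mathfrak R(d,K,T,C))$ for every $C$. Hence $\mathfrak R(d,K,T,C)$ is the minimax order throughout the range of Theorem~\ref{thm:lower}.
\end{corollary}

The same learning rates work with a log-determinant in place of the entropy. This removes the need for bounded observations.

\begin{theorem}\label{thm:heavy}
Replace the assumption $|\ell_t|\le1$ by $\E_t[\ell_t^2\mid x_t]\le1$. The FTRL algorithm of Section~\ref{sec:ext}, which knows neither $T$ nor $C$, satisfies Eq.~\eqref{eq:minimax}.
\end{theorem}

\paragraph{Importance of the results.}
In the minimax sense, not knowing the environment costs only a constant factor in linear bandits. For multi-armed bandits this is automatic, because the three environments share one minimax rate. Here the rates differ, so the algorithm must adapt to the corruption level. To our knowledge, no earlier algorithm was shown to combine $O(d\sqrt T)$ stochastic regret on general arm sets with $O(d\sqrt{T\ln T})$ adversarial regret.

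Some authors measure regret on the uncorrupted losses. Since $\E\sum_t\Delta(x_t)\le R(T)+2C$ and $\sqrt{\ln(e+x)}\le1+x$, Eq.~\eqref{eq:minimax} bounds that regret by $O(d\sqrt T+C)$. This removes the factor $\ln(T|D|)$ from the bound of \citet{Lee21}, in expectation.

\paragraph{Technical challenge.}
With a single learning rate $\beta$, the standard analysis pays $dT/\beta$ for stability and $d\beta$ for each level between the uniform distribution and the comparator. There can be about $\ln T$ such levels even for stochastic losses, which leads to $d\sqrt{T\ln T}$. With Eq.~\eqref{eq:reg}, a level visited for $N$ rounds costs about $d\sqrt N$, and levels above that of the comparator cost nothing. It remains to show that the algorithm passes quickly through the low levels. This follows from a self-bounding inequality that needs no gap.

\begin{lemma}[Self-bounding inequality for levels]\label{lem:self}
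For every $\varepsilon>0$ there is $y_\varepsilon\in\cK^\circ$ with $\Delta(y_\varepsilon)\le\varepsilon$ such that
\[
e^{u(y_\varepsilon)-u(y)}\le1+\Delta(y)/\varepsilon\qquad\text{for all }y\in\cK^\circ.
\]
\end{lemma}

A round spent $j$ levels below $y_\varepsilon$ therefore incurs regret of order $e^j\varepsilon$. So the time spent at these levels decays geometrically in $j$, and their total cost is a convergent series. The algorithm does not need to know the level of $y_\varepsilon$.

\paragraph{Comparisons with recent works.}
\citet{Gopalan26} attains $O(d\sqrt T)$ for a fixed loss vector and sub-Gaussian noise, with one linear optimization per round. Theorem~\ref{thm:heavy} needs only a finite variance and tolerates an adversary, but it is computationally heavier. For infinite arm sets, \citet{ZT26} obtain logarithmic regret on sharp instances and $O(d\sqrt T\ln T)$ in the worst case. Our worst-case bounds are smaller, while their instance-dependent bounds are finer than Eq.~\eqref{eq:gap}.

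Several of our tools have earlier sources. Reducing the variance by spreading the sampling distribution is an idea of \citet{IT23a}, and the log-determinant regularizer for adversarial linear bandits comes from \citet{ZL22}. Regularizers written as integrals, whose growth offsets the stability term, appear in parameter-free online learning \citep{JC22}. One phase of our lower bound is the familiar argument for curved arm sets \citep{RT10,Shamir15}. \citet{LWZ19} used phases at geometric scales for arm sets that change over time.

\section{Theoretical Analysis}

We state three lemmas and derive Theorem~\ref{thm:upper} from them. For the sake of Corollary~\ref{cor:K}, we run Algorithm~\ref{alg} up to an arbitrary stopping time $\tau\le T$ of the learner's observations. Define
\[
\nu_t=\frac{dz_t}{\bb},\qquad V_n=\sum_{t\le n}\nu_t,\qquad Z=\E\sum_{t\le\tau}z_t,\qquad
\bar R=\max_{a\in D}\E\sum_{t\le\tau}\big(f_t(x_t)-f_t(a)\big)+\E V_\tau .
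\]
For $\tau=T$ we have $R(T)\le\bar R$. Since $\Delta(x_t)=f_t(x_t)-f_t(x^*)+\inner{x^*-x_t,\theta_t-\theta}$, Definition~\ref{def:C} gives
\begin{equation}\label{eq:selfb}
\E\sum_{t\le\tau}\Delta(x_t)\le\bar R+2C .
\end{equation}

The first lemma says that only the final regularizer at the comparator matters.

\begin{lemma}[Regret decomposition]\label{lem:dec}
For every fixed $y\in\cK^\circ$,
\[
\E\sum_{t\le\tau}\big(f_t(x_t)-f_t(y)\big)+\E V_\tau\le\E\,\psi_{\tau+1}(y).
\]
\end{lemma}

The second combines this with Lemma~\ref{lem:self}. The parameter $\rho$ appears only in the analysis.

\begin{lemma}[Number of relevant levels]\label{lem:master}
For $\rho>0$ let $\Lambda=1+\ln(1+C/\rho)+\ln(1+d^2T/\rho^2)$. Then
\[
\bar R\le O\big(\rho+d\sqrt{Z\Lambda}+d^{3/2}\Lambda\big).
\]
\end{lemma}

The third is needed only for the gap-dependent bound.

\begin{lemma}[Variance factor]\label{lem:z}
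For every $a\in D$ and every $t$, we have $z_t\le64\,\mathbb P_t(x_t\ne a)$.
\end{lemma}

\paragraph{Regret analysis at every corruption level.}
If $T<d^2$, then $R(T)\le2T\le2d\sqrt T$. So let $T\ge d^2$. We may assume $C\le T$, since every environment has level at most $T$. Apply Lemma~\ref{lem:master} with $\rho=d\sqrt T$. Then
\[
\Lambda=1+\ln2+\ln(1+C/\rho)\le3\ln(e+C/\rho).
\]
Also $\Lambda\le2+\sqrt T/d\le3\sqrt T/d$, so $d^{3/2}\Lambda\le3\rho$. As $Z\le T$, we get $\bar R\le O(\rho\sqrt\Lambda)$. This proves Eq.~\eqref{eq:minimax}.

\paragraph{Regret analysis with a gap.}
First let $C\le T\Dm$. Take $\rho=d^2/\Dm\ge d^2/2$. Then $C/\rho\le d^2T/\rho^2=T\Dm^2/d^2$, so $\Lambda\le3\Lambda_\Delta$. Lemma~\ref{lem:z} with $a=x^*$ and Eq.~\eqref{eq:selfb} give $Z\le64(\bar R+2C)/\Dm$. By Lemma~\ref{lem:master},
\[
\bar R\le O\Big(\rho\Lambda_\Delta+\sqrt{\rho\Lambda_\Delta(\bar R+2C)}\Big).
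\]
Solving for $\bar R$ gives Eq.~\eqref{eq:gap}.

Now let $C=mT\Dm$ with $m>1$, and put $x=\sqrt T\Dm/d$. Then
\[
\ln\Big(e+\frac C{d\sqrt T}\Big)=\ln(e+mx)\le\ln m+\ln(e+x)\le m\ln(e+x)\le2m\Lambda_\Delta .
\]
So Eq.~\eqref{eq:minimax} gives the bound $O(d\sqrt{mT\Lambda_\Delta})=O(\sqrt{Cd^2\Lambda_\Delta/\Dm})$. This completes the proof of Theorem~\ref{thm:upper}. When $T\ge d^2$, we have in fact proved both bounds for $\bar R$ and every $\tau$.

\subsection{Proof of Useful Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
The set $\{y\in\cK^\circ:\Delta(y)\le\varepsilon\}$ is nonempty, and $u$ has compact sublevel sets. Let $y_\varepsilon$ minimize $u$ over this set. Given $y\in\cK^\circ$, put $s=\varepsilon/(\varepsilon+\Delta(y))$. The point $(1-s)x^*+sy$ has gap $s\Delta(y)\le\varepsilon$. Eq.~\eqref{eq:scale} now gives $u(y_\varepsilon)\le u(y)+\ln(1/s)$.
\end{proof}

The proof of Lemma~\ref{lem:dec} uses three auxiliary lemmas. They concern the estimate, the learning rate and a single round of FTRL. Let $g_t=\norm{\hat\theta_t}_{\Sigma(q_{y_t})}$, the norm of $\hat\theta_t$ dual to $\norm\cdot_{y_t}$.

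\begin{lemma}[Loss estimate]\label{lem:est}
We have $\E_t\hat\theta_t=\theta_t$, $\E_tg_t^2\le2dz_t$, and $g_t\le\bb/128$.
\end{lemma}

\begin{proof}
Write $\mu=\mu(p_t)$ and $\Sigma=\Sigma(p_t)$. The first claim follows from $\E_t[(x_t-\mu)f_t(x_t)]=\Sigma\theta_t$. Covariance is concave under mixtures, so $\Sigma\succeq\frac12\Sigma(\bar p_t)\succeq\Sigma(q_{y_t})/(2z_t)$. Therefore
\[
g_t^2\le2z_t\norm{\hat\theta_t}_\Sigma^2\le2z_t\norm{x_t-\mu}^2_{\Sigma^{-1}} .
\]
The right side has conditional mean $2dz_t$. By the Schur complement formula and $p_t\ge\gamma_t\pi$, every $x\in D$ satisfies
\[
1+\norm{x-\mu}^2_{\Sigma^{-1}}=\tilde x^\top\big(\E_{a\sim p_t}\tilde a\tilde a^\top\big)^{-1}\tilde x\le(d+1)/\gamma_t .
\]
Hence $g_t^2\le4dz_t/\gamma_t=2^{-14}\bb^2$.
\end{proof}

\begin{lemma}[Learning rate]\label{lem:rate}
We have $|\beta_t'|\le\beta_t/2$, and hence $e^{-|v-u_t|/2}\le\beta_t(v)/\bb\le e^{|v-u_t|/2}$. For every $y$,
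\[
0\le\psi_{t+1}(y)-\psi_t(y)\le4A^2\nu_t .
\]
If $u(y)\ge u_t-1$, then $\psi_{t+1}(y)-\psi_t(y)\ge2^{10}\nu_t$.
\end{lemma}

\begin{proof}
Since $|\sech'|\le\sech$, we have $|(\beta_t^2)'|\le\beta_t^2$, which is the first claim. Next,
\[
\beta_{t+1}(v)-\beta_t(v)=\frac{A^2z_t\sech(v-u_t)}{\beta_{t+1}(v)+\beta_t(v)}\ge0 .
\]
As $\sech x\le2e^{-|x|}$, this is at most $A^2z_te^{-|v-u_t|/2}/\bb$. Integrating over $\R$ gives the upper bound.

If $u(y)\ge u_t-1$, then $[u_t-2,u_t-1]\subseteq[0,u(y)]$, because $u_t\ge2$. On this interval $\sech(v-u_t)\ge1/4$ and $\beta_t(v)\le e\bb$. Also $\beta_{t+1}\le\sqrt2\beta_t$, since $z_t\le1\le d$. So on an interval of length one the difference is at least $A^2z_t/(4(1+\sqrt2)e\bb)\ge2^{10}z_t/\bb$.
\end{proof}

Let $B_t$ be the Bregman divergence of $\psi_t$, and define
\[
W_t=\inner{\hat\theta_t,y_t-y_{t+1}}-B_t(y_{t+1},y_t)-\big(\psi_{t+1}(y_{t+1})-\psi_t(y_{t+1})\big).
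\]

\begin{lemma}[One round]\label{lem:round}
The function $\psi_t$ is strictly convex, and $W_t\le8g_t^2/\bb-2^{10}\nu_t$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:param} and $|\beta_t'|\le\beta_t/2$,
\[
\nabla^2\psi_t=\beta_t(u)\nabla^2\phi+\frac{\beta_t'(u)}d\nabla\phi\nabla\phi^\top\succeq\frac{\beta_t(u)}2\nabla^2\phi\succ0 .
\]
Let $\norm h_{y_t}\le1/2$, and let $y$ lie on the segment from $y_t$ to $y_t+h$. Eq.~\eqref{eq:sc} gives $\norm h_y\le1$, so $|\inner{\nabla\phi(y),h}|\le\sqrt d$ by Eq.~\eqref{eq:param}. Thus $|u(y)-u_t|\le1$ on the segment, and $\beta_t(u(y))\ge\bb/2$ there. Using Eq.~\eqref{eq:sc} again, $\nabla^2\psi_t(y)\succeq\frac{\bb}{16}\nabla^2\phi(y_t)$. We have shown that
\begin{equation}\label{eq:local}
\norm h_{y_t}\le\tfrac12\quad\Longrightarrow\quad B_t(y_t+h,y_t)\ge\frac{\bb}{32}\norm h_{y_t}^2\ \text{ and }\ u(y_t+h)\ge u_t-1 .
\end{equation}

Now put $h=y_{t+1}-y_t$ and $r=\norm h_{y_t}$. If $r\le1/2$, then Eq.~\eqref{eq:local} and Lemma~\ref{lem:rate} give
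\[
W_t\le g_tr-\bb r^2/32-2^{10}\nu_t\le8g_t^2/\bb-2^{10}\nu_t .
\]
If $r>1/2$, convexity gives $B_t(y_t+h,y_t)\ge2rB_t(y_t+\frac h{2r},y_t)\ge\bb r/64$. By Lemma~\ref{lem:est}, $\psi_{t+1}\ge\psi_t$ and $\bb^2\ge2^{18}d$,
\[
W_t\le\frac{\bb r}{128}-\frac{\bb r}{64}\le-\frac{\bb}{256}\le-2^{10}\nu_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $\Phi_t$ be the objective in Line~\ref{line:ftrl}. Optimality of $y_t$ gives $\Phi_t(y_{t+1})-\Phi_t(y_t)\ge B_t(y_{t+1},y_t)$. Hence
\[
\Phi_{t+1}(y_{t+1})-\Phi_t(y_t)\ge\inner{\hat\theta_t,y_t}-W_t .
\]
Sum over $t\le\tau$, and use $\Phi_{\tau+1}(y_{\tau+1})\le\Phi_{\tau+1}(y)$ and $\Phi_1\ge0$:
\begin{equation}\label{eq:ftrl}
\sum_{t\le\tau}\inner{\hat\theta_t,y_t-y}\le\psi_{\tau+1}(y)+\sum_{t\le\tau}W_t .
\end{equation}
These random variables are bounded, by induction on $t$. Indeed, if $\sum_{s<t}\hat\theta_s$ is bounded, then $y_t$ stays in a fixed compact subset of $\cK^\circ$, so $\Sigma(p_t)^{-1}\preceq2\nabla^2\phi(y_t)$ and $\hat\theta_t$ are bounded too.

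Lemmas~\ref{lem:est} and~\ref{lem:round} give $\E_tW_t\le(16-2^{10})\nu_t$. Since $\bar p_t$ has mean $y_t$, and $2\gamma_t=2^{17}\nu_t/\bb\le2^8\nu_t$,
\[
\E_t\big[f_t(x_t)-f_t(y)\big]\le f_t(y_t)-f_t(y)+2\gamma_t\le\E_t\inner{\hat\theta_t,y_t-y}+2^8\nu_t .
\]
The event $\{t\le\tau\}$ is determined before round $t$. Taking expectations in Eq.~\eqref{eq:ftrl} proves the lemma, because $2^{10}-16-2^8\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
We may assume $\bar R\ge0$. Set
\[
\lambda=\frac{\rho}{4(\rho+C)},\qquad\varepsilon=\frac{d^2}{\lambda\rho},\qquad s=\frac\rho{\rho+T\varepsilon+2C},\qquad w=u(y_\varepsilon).
\]
Then $1/s\le4(1+C/\rho)(1+d^2T/\rho^2)$, so $\ln(1/s)\le2\Lambda$. Lemma~\ref{lem:self} at the centroid $y_0$ gives
\[
w\le2+\ln(1+2/\varepsilon)\le2+\rho/d^2 .
\]

Let $a\in D$ attain the maximum in $\bar R$, and take the comparator $y=(1-s)a+sy_\varepsilon$. By Eq.~\eqref{eq:scale}, $u(y)\le w+2\Lambda$. Since $\inner{y_\varepsilon-a,\theta}\le\varepsilon$,
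\[
\E\sum_{t\le\tau}\big(f_t(y)-f_t(a)\big)=s\,\E\sum_{t\le\tau}\inner{y_\varepsilon-a,\theta_t}\le s(T\varepsilon+2C)\le\rho .
\]
Let $N(v)=\E\sum_{t\le\tau}z_t\sech(v-u_t)$. Lemma~\ref{lem:dec} and Jensen's inequality give
\begin{equation}\label{eq:levels}
\bar R\le\rho+Ad^{3/2}(w+2\Lambda)+Ad\underbrace{\int_0^w\sqrt{N(v)}\,\mathrm dv}_{\text{part 1}}+Ad\underbrace{\int_w^{w+2\Lambda}\sqrt{N(v)}\,\mathrm dv}_{\text{part 2}} .
\end{equation}

For part 1, let $G=\E\sum_{t\le\tau}\Delta(y_t)$. By Lemma~\ref{lem:self} and $z_t\le1$,
\[
z_t\sech(v-u_t)\le2z_te^{v-w}e^{w-u_t}\le2e^{v-w}\big(z_t+\Delta(y_t)/\varepsilon\big).
\]
So $N(v)\le2e^{v-w}(Z+G/\varepsilon)$, and part 1 is at most $\sqrt{8Z}+\sqrt{8G/\varepsilon}$. We have $\E_t\Delta(x_t)\ge(1-\gamma_t)\Delta(y_t)\ge\Delta(y_t)/2$, so Eq.~\eqref{eq:selfb} gives $G\le2\bar R+4C$. By the AM--GM inequality and the choice of $\lambda$,
\[
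Ad\sqrt{8G/\varepsilon}=A\sqrt{8\lambda G\rho}\le\lambda G+2A^2\rho\le\bar R/2+(1+2A^2)\rho .
\]

For part 2, $\int_\R\sech\le4$ implies $\int_\R N\le4Z$. By Cauchy--Schwarz, part 2 is at most $\sqrt{8Z\Lambda}$.

Finally, $d^{3/2}w\le2d^{3/2}+\rho$. Substituting these bounds into Eq.~\eqref{eq:levels} and moving $\bar R/2$ to the left proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:z}]
Condition on the past and let $\delta=1-\bar p_t(\{a\})$. Since $\mathbb P_t(x_t\ne a)\ge\delta/2$, it suffices to show $z_t\le32\delta$. This is clear if $\delta\ge1/2$, so let $\delta<1/2$.

Draw $Y\sim q_{y_t}$ and $X\sim\kappa(\cdot\mid Y)$. Fix $h\ne0$, and put $Y'=\inner{h,Y-a}$ and $X'=\inner{h,X-a}$. The variable $Y'$ is log-concave. A log-concave density on $\R$ with standard deviation $\sigma$ is at most $1/\sigma$ \citep[Lemma 5.5]{LV07}. With $\sigma^2=\Var Y'$, this gives $\E|Y'|\ge\int_0^{\sigma/2}(1-2x/\sigma)\,\mathrm dx=\sigma/4$.

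Now $Y'=\E[X'\mid Y]$, and $X'$ vanishes outside an event of probability $\delta$. By Jensen's inequality and Cauchy--Schwarz,
\[
\Var Y'\le16(\E|X'|)^2\le16\delta\,\E (X')^2,\qquad \Var X'\ge(1-\delta)\,\E (X')^2\ge\tfrac12\E (X')^2 .
\]
Thus $\Sigma(q_{y_t})\preceq32\delta\,\Sigma(\bar p_t)$.
\end{proof}

\subsection{Proof of the Lower Bound}

The environment runs through $L$ phases. Each phase turns the loss vector by a smaller random angle and makes it three times longer. Within a phase the learner cannot profit from the turn. The final direction, however, profits from the turns of all phases. The growing lengths are what the corruption pays for.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be the largest integer with $4^L\le C/(d\sqrt T)$ and $2^{dL}\le K$. If there is no such integer $L\ge2$, let $L=1$. In both cases $d\sqrt{LT}=\Omega(\mathfrak R(d,K,T,C))$ and $L\le T$. Put $m=d-1$ and $n=\lfloor T/L\rfloor\ge T/(2L)$. For $k=1,\dots,L$ let
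\[
\eta_k=3^{-k},\qquad\delta_k=\sqrt{(2\eta_k-\eta_k^2)/m},\qquad r_k=\frac m{54\,\eta_k\sqrt n}.
\]

\emph{Construction.} Fix a unit vector $a_0$ and draw independent uniform signs $\sigma_{k,i}$. Given $a_{k-1}$, choose an orthonormal basis $e_{k,1},\dots,e_{k,m}$ of $a_{k-1}^\perp$ by a fixed rule, and define the unit vector
\[
a_k=(1-\eta_k)a_{k-1}+\delta_k\sum_{i=1}^m\sigma_{k,i}e_{k,i}.
\]
Let $D$ be the set of possible values of $a_L$, so $|D|\le2^{mL}\le K$. Phase $k$ consists of the rounds $(k-1)n<t\le kn$, in which $\theta_t=-r_ka_k$. In any remaining rounds $\theta_t=0$. The learner observes $\ell_t=\inner{x_t,\theta_t}+\xi_t$, where the $\xi_t$ are independent with density $\omega(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. In this proof $\pi$ denotes the circle constant.

If $L=1$, then for fixed signs the environment is stochastic, and $r_1\le1/18$. If $L\ge2$, then $4^L\le\sqrt T/d$, so $r_k\le r_L\le(3/4)^L\sqrt{2L}/54\le1/2$. With reference vector $0$, the corruption level is then at most $n\sum_kr_k\le3^Ld\sqrt T\le C$. So every choice of signs gives an admissible environment.

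\emph{The learner.} Fix a phase $k$. Let $x$ be in the unit ball and let $b^{(i)}=\inner{x,e_{k,i}}$. Then $\inner{x,a_{k-1}}\le1-\frac12\sum_i(b^{(i)})^2$. Since $1-\eta_k\ge2/3$,
\begin{equation}\label{eq:curv}
\inner{x,a_k}\le1-\eta_k+\sum_{i=1}^m\Big(\delta_k\sigma_{k,i}b^{(i)}-\tfrac13(b^{(i)})^2\Big).
\end{equation}
Fix also $i$. Let $b_j$ be the value of $b^{(i)}$ for the $j$-th action of the phase, and let $S=\E\sum_{j\le n}b_j^2$. Let $\mathcal G_j$ be generated by the learner's random seed, all signs of the first $k$ phases except $\sigma_{k,i}$, and all observations up to the $j$-th round of phase $k$. Then $b_j$ is $\mathcal G_{j-1}$-measurable, and $M_j=\E[\sigma_{k,i}\mid\mathcal G_j]$ is a martingale with $M_0=0$.

Given $\mathcal G_{j-1}$, the two values of $\sigma_{k,i}$ have probabilities $\alpha_\pm=(1\pm M_{j-1})/2$. The corresponding densities $\omega_\pm$ of the next observation are translates of $\omega$ at distance $2r_k\delta_k|b_j|$. By Bayes' rule,
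\[
M_j-M_{j-1}=\frac{2\alpha_+\alpha_-(\omega_+-\omega_-)}{\alpha_+\omega_++\alpha_-\omega_-},
\]
evaluated at the observation. The denominator is at least $\alpha_+\alpha_-(\omega_++\omega_-)$, and $4\alpha_+\alpha_-\le1$. Therefore
\[
\E\big[(M_j-M_{j-1})^2\mid\mathcal G_{j-1}\big]\le\int\frac{(\omega_+-\omega_-)^2}{\omega_++\omega_-}\le2\int\big(\sqrt{\omega_+}-\sqrt{\omega_-}\big)^2\le8\pi^2r_k^2\delta_k^2b_j^2 .
\]
The last step holds because $\sqrt\omega$ is Lipschitz on $\R$ and its derivative has squared $L^2$ norm $\pi^2$. It follows that $\E M_j^2\le81r_k^2\delta_k^2S$ for all $j\le n$. By Cauchy--Schwarz and $\delta_k^2\le2\eta_k/m$,
\[
\delta_k\,\E\sum_{j\le n}\sigma_{k,i}b_j=\delta_k\sum_{j\le n}\E[M_{j-1}b_j]\le9r_k\delta_k^2\sqrt n\,S\le S/3 .
\]
Summing Eq.~\eqref{eq:curv} over the phase, the learner's expected loss in phase $k$ is at least $-nr_k(1-\eta_k)$.

\emph{The comparator.} Given the signs of the first $j-1$ phases, $a_j$ has mean $(1-\eta_j)a_{j-1}$. Hence
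\[
\E\inner{a_L,a_k}=\prod_{j=k+1}^L(1-\eta_j)\ge1-\sum_{j>k}3^{-j}=1-\eta_k/2 .
\]
The expected loss of $a_L$ in phase $k$ is thus at most $-nr_k(1-\eta_k/2)$. Averaged over the signs, the regret against $a_L$ is at least
\[
\sum_{k=1}^L\frac{nr_k\eta_k}2=\frac{Lm\sqrt n}{108}\ge\frac{d\sqrt{LT}}{306}.
\]
Some fixed choice of signs attains this average, and for that choice $a_L$ is a fixed arm of $D$.
\end{proof}

\subsection{Proof of the Extensions}\label{sec:ext}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Exponential weights with G-optimal exploration on the lifted arms has regret at most $U=2\sqrt{3(d+1)T\ln K}$ over any run of at most $T$ rounds; see \citet{BCK12} and \citet[Theorem 27.1]{LS20}. That proof uses only $|\ell_t|\le1$ and the conditional unbiasedness of the estimates, so it applies to our protocol. Note that $U\ge d\sqrt T$.

Run Algorithm~\ref{alg} until the first round $\tau$ with $V_\tau\ge U$, or until $\tau=T$. Then run exponential weights from scratch. Since $U\,\mathbb P(\tau<T)\le\E V_\tau$, the total regret is at most $\bar R$. It therefore satisfies Eqs.~\eqref{eq:minimax} and~\eqref{eq:gap}.

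It remains to show $\bar R\le O(U)$. For $a\in D$, let $y=(1-s)a+sy_0$ with $s=d/\sqrt T$. Replacing $a$ by $y$ costs at most $2d\sqrt T$, and $u(y)\le2+\ln(\sqrt T/d)\le2\sqrt T/d$. Also $V_\tau\le U+\sqrt d$, because $\nu_t\le\sqrt d$. By Lemma~\ref{lem:rate},
\[
\psi_{\tau+1}(y)\le Ad^{3/2}u(y)+4A^2V_\tau=O(U).
\]
Lemma~\ref{lem:dec} finishes the proof.
\end{proof}

For Theorem~\ref{thm:heavy} we run FTRL directly over distributions $p$ on $D$ with $\Sigma(p)\succ0$. The level is now
\[
u(p)=2+\frac1d\ln\frac{\max_{p'}\det\Sigma(p')}{\det\Sigma(p)} .
\]
Define $\beta_t$ and $\psi_t$ by Eq.~\eqref{eq:reg}, with $z_t=1$, $u_t=u(p_t)$ and $\bb=\beta_t(u_t)$. In round $t$, let $p_t$ be a measurably chosen minimizer of
\[
\Phi_t(p)=\sum_{s<t}\inner{\hat\theta_s,\mu(p)}+\psi_t(p).
\]
It exists because the sublevel sets of $u$ are weakly compact. Draw $x_t\sim p_t$, with no added exploration, and compute $\hat\theta_t$ as in Line~\ref{line:est}.

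\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Let distributions play the role of the points $y$, identify arms with point masses, and evaluate affine functions at $\mu(p)$. The minimum level is again $2$, and a minimizer plays the role of $y_0$. Eq.~\eqref{eq:scale} holds because a mixture that gives weight $s$ to $p$ has covariance at least $s\Sigma(p)$. So Lemmas~\ref{lem:self} and~\ref{lem:rate} hold as before. The proofs of Lemma~\ref{lem:master} and Eq.~\eqref{eq:minimax} use only these facts and Lemma~\ref{lem:dec}. We therefore only need to prove Lemma~\ref{lem:dec} for the new algorithm.

Write $\mu=\mu(p_t)$ and $\Sigma=\Sigma(p_t)$. For any distribution $p$ on $D$, let $\zeta(p)=\E_{x\sim p}\norm{x-\mu}^2_{\Sigma^{-1}}-d$. This is the derivative of $\ln\det\Sigma(\cdot)$ at $p_t$ in the direction $p-p_t$. Optimality of $p_t$ gives
\begin{equation}\label{eq:foc}
\sum_{s<t}\inner{\hat\theta_s,\mu(p)-\mu}\ge\bb\,\zeta(p).
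\end{equation}
Apply this to the point masses at $d+1$ affinely independent arms. It shows that $\tr(\Sigma^{-1})$ is at most a constant depending on $D$ times $1+\norm{\sum_{s<t}\hat\theta_s}_2$. Since $\E_t\norm{\hat\theta_t}_2^2\le\tr(\Sigma^{-1})$, all estimates are square integrable by induction. As in Lemma~\ref{lem:est}, $\E_t\hat\theta_t=\theta_t$ and $\E_t\norm{\hat\theta_t}_\Sigma^2\le d$.

Put $B_t(p,p_t)=\psi_t(p)-\psi_t(p_t)+\bb\zeta(p)$. By Eq.~\eqref{eq:foc}, $\Phi_t(p)-\Phi_t(p_t)\ge B_t(p,p_t)$, so Eq.~\eqref{eq:ftrl} still holds. Let $j=u_t-u(p)$. The AM--GM inequality for the eigenvalues of $\Sigma^{-1}\Sigma(p)$ gives
\[
de^{j}\le\tr\big(\Sigma^{-1}\Sigma(p)\big)=d+\zeta(p)-\norm{\mu(p)-\mu}^2_{\Sigma^{-1}} .
\]
For either sign of $j$, Lemma~\ref{lem:rate} gives
\[
\psi_t(p)-\psi_t(p_t)\ge d\bb\int_{u_t}^{u(p)}e^{(u_t-v)/2}\,\mathrm dv=2d\bb(1-e^{j/2}).
\]
Combining the last two displays,
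\[
B_t(p,p_t)\ge\bb\norm{\mu(p)-\mu}^2_{\Sigma^{-1}}+d\bb(e^{j/2}-1)^2 .
\]
Take $p=p_{t+1}$. If $j\le1$, then $\psi_{t+1}(p)-\psi_t(p)\ge2^{10}\nu_t$ by Lemma~\ref{lem:rate}. If $j>1$, then $d\bb(e^{j/2}-1)^2\ge\bb/256\ge2^{10}\nu_t$. In both cases
\[
W_t\le\frac{\norm{\hat\theta_t}_\Sigma^2}{4\bb}-2^{10}\nu_t ,
\]
so $\E_tW_t\le-\nu_t$. Taking expectations in Eq.~\eqref{eq:ftrl} proves Lemma~\ref{lem:dec}.
\end{proof}

\section{Conclusion}

We determined the minimax order of the regret in linear bandits at every corruption level, and showed that one FTRL algorithm attains all of these orders together with a logarithmic gap-dependent bound. The proof rests on two facts. A learning rate that depends on the entropy level pays for each level separately. Levels far below that of a near-optimal distribution are so costly that the algorithm can only visit them briefly.

Our optimality statements concern the worst case over arm sets, which the unit ball attains. Particular arm sets can be easier. Eq.~\eqref{eq:gap} is not instance-optimal, and it is natural to ask whether level-wise learning rates can be combined with the $c^*$-type exploration of \citet{ZT26}. We have not optimized the constants, and we have not analyzed an implementation of Algorithm~\ref{alg} with approximate log-concave sampling.

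\end{document}
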